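# Semi-parametric PCA for finite-valued data : When is a generic latent subspace determined without a known prior?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-parametric PCA models data as a mixture of product distributions whose parameters lie on a low dimensional affine subspace, with an unknown mixing distribution. We determine the component families for which a fixed number of features suffices to recover this subspace. Our setting is an analytic one-parameter family with finitely many, linearly independent, outcome probabilities. The loadings are generic, and the true prior has compact support with non-empty interior.

The answer depends on whether one observation admits an unbiased estimating function that is polynomial in the parameter. If it does not, then for any number of features every nearby subspace reproduces the data distribution exactly. This happens for the natural parameter of every finite exponential family. If it does, a number of features linear in the latent dimension determines the subspace up to finitely many coordinatewise symmetries. When there are no such symmetries, maximum likelihood over a bounded parameter range is $\sqrt n$-consistent and efficient.

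For binary data we remove the analyticity assumption. Among continuous strictly monotone links, exactly the rational functions allow a finite number of features to determine almost every subspace under all such priors.

**Keywords**

Dimensionality reduction, Latent variables, Non-parametric prior, Identifiability, Link function, Estimating function, Efficiency.

## 1 Introduction

Binary responses, genotypes and small counts are often summarized by a few latent variables. The fitted subspace provides the axes along which the data is displayed and interpreted, so it matters whether the data determines that subspace.

Probabilistic versions of principal component analysis (PCA) draw each observation from a product distribution $P(\mathbf x|\boldsymbol\theta)$, with $\boldsymbol\theta$ confined to an $\ell$-dimensional affine subspace of $\mathbb R^d$. They differ in how they treat the position of $\boldsymbol\theta$ on the subspace:

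- It is a free parameter for each observation, as in exponential family PCA [CDS02].
- It has a Gaussian prior, as in probabilistic PCA [TB99].
- It has an unknown prior that is estimated non-parametrically, as in the semi-parametric PCA (SP-PCA) of Sajama and Orlitsky [SO04].

The third approach is meant to keep an arbitrary choice of prior from distorting the representation. Sajama and Orlitsky prove that maximum likelihood (ML) is consistent once all parameters giving the same data distribution are treated as one point. This leaves open whether that point contains one subspace or many. They also remark that the linear constraint could be placed on any invertible transformation of the natural parameter, and they choose the natural parameter for computational reasons.

We show that for finite-valued data this choice decides whether the subspace can be recovered. Consider an analytic family with linearly independent outcome probabilities, generic loadings, and a true prior whose support is compact with non-empty interior. Then finitely many features determine the subspace, up to finitely many alternatives, if and only if

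$$\mathbb E_\theta\, r(x,\theta)=0\quad\text{for all }\theta$$

for some non-zero function $r$ that is *polynomial* in $\theta$. This criterion concerns a single feature and does not involve $\ell$ or the prior.

The natural parameter always fails the criterion. For binary data the criterion says that the link is rational, and in this case we prove a classification among all continuous strictly monotone links. No such link on the whole real line qualifies. With two trials per feature, as in genotype data, some smooth sigmoids do qualify.

Section 2 describes the model and states the general theorem. Section 3 treats binary data and Section 4 treats estimation. Section 5 discusses earlier work, Section 6 gives examples and Section 7 concludes. The proofs are in Appendices A–D.

## 2 Semi-parametric PCA with a general link

### 2.1 The constrained mixture model

**Conditional distribution.** Each feature takes values in a set $\mathcal X$ of size $k\ge2$, with probabilities $P(x|\theta)>0$. The parameter ranges over an open interval $J$, which may be $\mathbb R$. For $\boldsymbol\theta\in J^d$ we put $P(\mathbf x|\boldsymbol\theta)=\prod_jP(x_j|\theta_j)$.

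**Assumption 1.** The $k$ functions $\theta\mapsto P(x|\theta)$ are real analytic and linearly independent.

This holds for every exponential family with finite support under any non-constant analytic link.

**Latent distribution.** Fix $1\le\ell<d$. A *plane* is an $\ell$-dimensional affine subspace that meets $J^d$. We write it as $E=\{\mathbf aV+\mathbf b:\mathbf a\in\mathbb R^\ell\}$ and call $(V,\mathbf b)$ the loadings. A prior $G$ on $\mathbb R^\ell$ gives the data distribution

$$P_{V,\mathbf b,G}(\mathbf x)=\int P(\mathbf x|\mathbf aV+\mathbf b)\,dG(\mathbf a).$$

We call $G$ *regular* if its support is compact and has non-empty interior. It may have atoms and any number of modes. Loadings are *admissible* if they map the support into $J^d$. The admissible loadings form an open convex set, and the planes form a manifold of dimension $(\ell+1)(d-\ell)$. In both cases "almost every" refers to Lebesgue measure.

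A plane $E'$ *fits* a distribution $P$ if $P$ is a mixture of the distributions $P(\cdot|\boldsymbol\theta)$, $\boldsymbol\theta\in E'\cap J^d$. The mixing distribution on a competing plane need not be regular.

### 2.2 Identifiability of the subspace

**Definition.** Let $r(x,z)$, $x\in\mathcal X$, be polynomials in $z$ of degree at most $m$, not all zero, and put

$$\Psi(z,\theta)=\sum_x r(x,z)P(x|\theta).$$

Then $r$ is a *polynomial estimating function of degree $m$* if $\Psi(\theta,\theta)=0$ on $J$. A *symmetry* of $r$ is an affine map $h:\mathbb R\to\mathbb R$ with $\Psi(h(\theta),\theta)=0$ on $J$.

We always cancel common factors, so that the polynomials $r(x,\cdot)$ have no common root. Under Assumption 1 it follows that $m\ge1$ and that $\Psi(z,\cdot)\not\equiv0$ for every $z$. Hence no symmetry is constant, and there are at most $m$ symmetries, one of which is the identity. Put

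$$s=\ell\,\lceil 3k\ln(2mk)\rceil,\qquad t=(m+1)s.\tag{1}$$

**Theorem 1.** *Let Assumption 1 hold and let $G$ be a regular prior.*

*(a) Suppose there is no polynomial estimating function. Then for every $d>\ell$ and almost every admissible $(V,\mathbf b)$, each sufficiently close $(V',\mathbf b')$ has a regular prior $G'$ with*

$$P_{V',\mathbf b',G'}=P_{V,\mathbf b,G}.$$

*The density $dG'/dG$ is analytic and tends to one uniformly as $(V',\mathbf b')\to(V,\mathbf b)$.*

*(b) Suppose there is a polynomial estimating function of degree $m$, and let $d\ge2t$. Then for almost every admissible $(V,\mathbf b)$, every plane $E'$ that fits $P_{V,\mathbf b,G}$ satisfies $H(E')=E$, where $H(\boldsymbol\theta)=(h_1(\theta_1),\dots,h_d(\theta_d))$ and each $h_j$ is a symmetry. In particular only finitely many planes fit. If the identity is the only symmetry, as when $m=1$, then only $E$ fits.*

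The last sentence of (a) shows that assuming a smooth prior does not remove the ambiguity. In (b) the linear dependence on $\ell$ is optimal in order. The symmetries cannot be omitted in general, since Assumption 1 allows $P(x|\theta)=P(x|-\theta)$.

Part (b) also identifies the latent dimension as the smallest one that fits. A fitting subspace of smaller dimension would lie in infinitely many fitting planes.

### 2.3 Why polynomials appear

An unknown prior can absorb a small movement of the plane unless the movement violates a linear identity among the cell probabilities. Suppose one feature depends much more steeply on the latent variable than the others. On its scale, the functions built from the other features look like polynomials, so an identity involving the steep feature becomes a polynomial estimating function.

Conversely, such a function forces an identity among $s$ features by a dimension count. Differentiating this identity with respect to the loadings gives statistics whose conditional means are proportional to $1,a_1,\dots,a_\ell$. Each group of $s$ features then serves as a linear measurement of the latent variable, against which the remaining features are calibrated.

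## 3 The Bernoulli case

Let $P(1|\theta)=F(\theta)$. A polynomial estimating function exists exactly when $F$ is rational. If $F=f/q$ in lowest terms, we take $r(x,z)=xq(z)-f(z)$, of degree $m=\max(\deg f,\deg q)$.

For binary data we can drop analyticity, exclude the symmetries, and use one exceptional set of planes for all regular priors.

**Definition.** A plane is *identifiable* if, for every regular prior on it with support in $J^d$, no other plane fits the resulting data distribution.

**Theorem 2.** *Let $F:J\to(0,1)$ be continuous and strictly monotone.*

*(a) If $F$ is not a rational function, then for every $d>\ell$ there is a non-empty open set of planes none of which is identifiable.*

*(b) If $F$ is rational of degree $m$ and $d\ge30\,m\,\ell^2\lceil6\ln(4m)\rceil$, then almost every plane is identifiable.*

A bounded rational function has the same limit at $+\infty$ and $-\infty$. So when $J=\mathbb R$, part (a) applies to every continuous strictly monotone link. Replacing the logistic function by another such sigmoid cannot repair binary SP-PCA. Using a rational link on an interval or a half-line does.

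## 4 Model estimation

### 4.1 The maximum likelihood estimator

We observe $n$ independent draws from $P=P_{V,\mathbf b,G}$, with $G$ regular. As in the consistency theorem of [SO04], we impose a boundedness condition. Fix a compact interval $K\subset J$ such that the true $\boldsymbol\theta$ is supported in the interior of $K^d$. Let $\hat E$ be obtained by maximizing the likelihood over all planes $E'$ and all mixing distributions on $E'\cap K^d$.

**Theorem 3.** *(a) In the setting of Theorem 1(a), for almost every admissible $(V,\mathbf b)$ there is a fixed neighbourhood of $E$ such that, almost surely for all large $n$, every plane in it is an ML estimate.*

*(b) Consider either the setting of Theorem 1(b), with the identity as the only symmetry and almost every admissible $(V,\mathbf b)$, or that of Theorem 2(b), with almost every plane and every regular prior. Then $\hat E\to E$ almost surely. In local coordinates $\sqrt n(\hat E-E)$ is asymptotically normal with mean zero, and its covariance is the semi-parametric efficiency bound. Twice the log likelihood ratio for testing the true plane converges in law to $\chi^2$ with $(\ell+1)(d-\ell)$ degrees of freedom.*

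Thus the same estimator either has an exactly flat profile likelihood near the truth or, apart from symmetries, obeys classical parametric theory. The prior itself is not identified in either case.

### 4.2 Existence of a consistent estimator

**Corollary 4.** *For binary data with a continuous strictly monotone link $F$, the following are equivalent for each $\ell$.*

1. *For some $d>\ell$, there is an estimator of the plane that is consistent for almost every plane and all regular priors on it.*
2. *$F$ is a rational function.*

## 5 Relation to past work

Haberman [Hab05] showed that the two- and three-parameter logistic item response models have identifiability problems when the ability distribution is unconstrained. This is the closest predecessor of Theorem 1(a), and we do not claim the failure of the logistic link as new. The Rasch model can be estimated without a prior [LCG91]. Its loadings are all equal, so it lies in our exceptional null set.

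For canonical links, Ma and Genton [MG10] construct estimating equations that do not involve the prior, and prove $\sqrt n$-consistency under regularity conditions. Theorem 1(a) shows that this cannot extend to generic loadings when all features come from one finite exponential family. Positive results are known when the constraint is placed on the mean, as in linear latent structure analysis [KAMT07] and $e$PCA [LDS18]. That is the case $r(x,z)=x-z$.

Recent theory lets the number of features grow. Cui and Xu [CX26a] prove consistency and, under a further rate condition, asymptotic normality for marginal ML with a working Gaussian prior, when $d$ grows polynomially with $n$. In [CX26b] they quantify how the ambiguity left by a flexible prior shrinks as $d$ increases. Our results say which families have no continuous ambiguity at a fixed $d$.

A parallel literature concerns binary panel data, where a fixed effect enters with a known loading and the target is a regression slope. With two periods and bounded covariates, Chamberlain [Cha10] singled out the logistic link. Davezies, D'Haultfœuille and Mugnier [DDM20] found further links for longer panels. In SP-PCA every feature has its own unknown loadings and the answer is different: the logistic link is excluded.

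Several of our tools come from earlier work. The identities we call relations are the moment conditions of Bonhomme's functional differencing [Bon12]. The step from linear independence to non-identification follows [Cha10], and dimension counts are used to produce moment conditions in logit panels [DHW25]. Arranging a joint distribution as a matrix and using its generic rank is standard for latent class models [AMR09]. To our knowledge the polynomial criterion and the classification of continuous links are new, as are the uses of rescaling and of differentiation in Lemmas A.2 and B.2.

## 6 Examples

### 6.1 The natural parameter

If $P(x|\theta)\propto P_0(x)e^{x\theta}$ on a finite set of real numbers, a polynomial estimating function would satisfy $\sum_xr(x,\theta)P_0(x)e^{x\theta}=0$. Distinct exponentials are linearly independent over the polynomials, so $r=0$. Theorems 1(a) and 3(a) therefore apply to the Bernoulli model of [SO04] and to its binomial version.

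### 6.2 Binomial and genotype data

With $c$ trials and a non-constant analytic success probability $F(\theta)$, the outcome probabilities span $1,F,\dots,F^c$. The criterion holds exactly when $F$ is algebraic of degree at most $c$ over the rational functions.

For $c=2$, define an analytic increasing bijection $F:\mathbb R\to(0,1)$ by

$$\theta=\frac1{1-F}-\frac1F.$$

Then $r(x,z)=z\,\mathbf 1\{x=1\}-2(x-1)$ is an estimating function of degree one. Theorem 3(b) applies as soon as $d\ge68\ell$.

For a Student $t$ link with an even number of degrees of freedom, $(2F-1)^2$ is rational while $F$ is not. Such a link falls under Theorem 1(a) with one trial. With two trials it falls under Theorem 1(b), with symmetries $\theta\mapsto\pm\theta$.

### 6.3 Count data

Let $x$ be Poisson with a non-constant analytic mean $\lambda(\theta)$. Suppose $\sum_{i\le c}w_i(\theta)\lambda^i=0$ for polynomials $w_i$ that are not all zero. Merge all counts above $c$ into one outcome, and set $r(x,z)=x!\,w_x(z)$ for $x\le c$ and $r=0$ on the merged outcome. Theorem 1(b) applies to the merged data.

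For example, $\lambda=(\theta+\sqrt{\theta^2+4})/2$ maps $\mathbb R$ onto $(0,\infty)$ and satisfies $\lambda^2-\theta\lambda-1=0$. Here $m=1$, so for a regular prior and generic loadings the plane is $\sqrt n$-estimable once $d\ge100\ell$.

## 7 Conclusions

For finite families satisfying Assumption 1, regular priors and generic loadings, SP-PCA with enough features determines its subspace up to finitely many alternatives exactly when there is a polynomial estimating function. For binary data, the rational links are the only continuous strictly monotone links that work for almost every plane and all regular priors.

Our results do not cover finitely supported true priors, and we do not claim that the criterion is necessary for infinite outcome spaces. They give no lower bound on the size of the neighbourhood in Theorem 1(a), which may be very small for large $d$. Open problems include the smallest sufficient $d$, the choice of link that minimizes the asymptotic variance, and extensions to vector parameters and non-linear latent spaces.

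## A Families without a polynomial estimating function

**Notation.** Let $\theta_j(\mathbf a)$ be the $j$'th coordinate of $\mathbf aV+\mathbf b$. For a set $S$ of features, let $\mathbf p_S(\boldsymbol\theta)\in\mathbb R^{\mathcal X^S}$ be the vector of their joint probabilities. Let $L_S$ be the span of the vectors $\mathbf p_S(\mathbf aV+\mathbf b)$ over all $\mathbf a$ with $\mathbf aV+\mathbf b\in J^d$. We omit $S$ when it contains all features, and we allow $V$ to have deficient rank.

A *statistic* on $S$ is a function $T$ on $\mathcal X^S$. Its *mean function* is

$$\bar T(\mathbf a)=\langle T,\mathbf p_S(\mathbf aV+\mathbf b)\rangle.$$

The mean functions form a space $W_S$ of dimension $\dim L_S$. When statistics on disjoint sets are multiplied, their mean functions multiply. A *relation* is a statistic with $\bar T\equiv0$, that is, an element of $L_S^\perp$.

We say *generic* for "outside a null set". We use repeatedly that a matrix whose entries are analytic on a connected open set has its maximal rank outside a closed null set. The translations $(V,\mathbf b)\mapsto(V,\mathbf b+\mathbf a^*V)$ preserve both the plane and Lebesgue measure. Taking $\mathbf a^*$ rational, we may therefore assume $\mathbf b\in J^d$ when proving generic properties of a plane.

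Under Assumption 1 the mean functions are analytic on a convex domain. So $L_S$ is spanned by the values of $\mathbf p_S(\mathbf aV+\mathbf b)$ on any open set, and also by its Taylor coefficients at $\mathbf a=0$. These coefficients are analytic in the loadings of the features in $S$. Hence there is a number $N(|S|)$ such that

$$\dim L_S\le N(|S|)\ \text{ for all loadings, with equality generically.}\tag{2}$$

The first lemma needs only continuity of $P(x|\cdot)$. Write $L^G(V,\mathbf b)$ for the span of $\mathbf p(\mathbf aV+\mathbf b)$ over the support of $G$. It equals $L$ when $G$ is regular and Assumption 1 holds.

**Lemma A.1.** *Let $G$ be regular, $(V,\mathbf b)$ admissible and $0<\epsilon<1$. Let $(V',\mathbf b')$ be sufficiently close to $(V,\mathbf b)$, and let $P'$ be a distribution sufficiently close to $P_{V,\mathbf b,G}$. Suppose that*

$$P'\in L^G(V',\mathbf b')\quad\text{and}\quad\dim L^G(V',\mathbf b')\le\dim L^G(V,\mathbf b).$$

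*Then $P'=P_{V',\mathbf b',G'}$, where $dG'=(1+\bar T)\,dG$ for a statistic $T$ with $|\bar T|\le\epsilon$.*

*Proof.* Mean functions are taken at $(V,\mathbf b)$. For $T\in L^G(V,\mathbf b)$ put

$$\Phi T=\int\bar T(\mathbf a)\,\mathbf p(\mathbf aV'+\mathbf b')\,dG(\mathbf a)\ \in L^G(V',\mathbf b').$$

When $(V',\mathbf b')=(V,\mathbf b)$ we have $\langle T,\Phi T\rangle=\int\bar T^2dG>0$ for $T\ne0$. By continuity $\|\Phi T\|\ge c\|T\|$ for all nearby loadings, with a fixed $c>0$. The dimension hypothesis then makes $\Phi$ onto.

Solve $\Phi T=P'-P_{V',\mathbf b',G}$. The right side is small, so $|\bar T|\le\|T\|\le\epsilon$. The positive measure $G'=(1+\bar T)G$ produces $P'$, and summing over $\mathbf x$ shows that it has mass one. ∎

**Lemma A.2.** *Suppose the functions $P(x|\cdot)$ have $k^d$ continuous derivatives on an open interval $J_0$, and no subinterval of $J_0$ carries a polynomial estimating function. Then there are $\mathbf v\in\mathbb R^d$ and $\mathbf b\in J_0^d$ such that the $k^d$ functions $u\mapsto P(\mathbf x|u\mathbf v+\mathbf b)$ have non-zero Wronskian at $u=0$. In particular they are linearly independent on every neighbourhood of $0$.*

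*Proof.* We add features one at a time, starting from the constant function $1$. Suppose $j<d$ features give $M=k^j$ functions with non-zero Wronskian at $0$. Their span has a basis

$$y_i(u)=u^i+o(u^{M-1}),\qquad0\le i<M.$$

As $\epsilon\to0$, each derivative of $\epsilon^{-i}y_i(\epsilon u)$ at $0$, up to order $k^d$, tends to the corresponding derivative of $u^i$.

By hypothesis the $kM$ functions $\theta^iP(x|\theta)$ are linearly independent on every subinterval of $J_0$. It is classical that functions whose Wronskian vanishes on an interval are dependent on some subinterval. So their Wronskian is non-zero at some $\beta\in J_0$. After a triangular change of basis, the functions $u^iP(x|u+\beta)$ have non-zero Wronskian at $0$.

For small $\epsilon>0$ the same is then true of the functions $\epsilon^{-i}y_i(\epsilon u)P(x|u+\beta)$. These span the space obtained by multiplying the old slopes by $\epsilon$ and adding the feature $u+\beta$. ∎

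**Proof of Theorem 1(a).** By analyticity, a polynomial estimating function on a subinterval is one on $J$. So Lemma A.2 applies. Taking $\mathbf v$ as the first row of $V$, with the other rows zero, shows that $N(d)=k^d$. By (2), $L$ is the whole space for generic loadings, and hence also for all loadings near them. Apply Lemma A.1 with $P'=P_{V,\mathbf b,G}$. ∎

## B Families with a polynomial estimating function

In this appendix Assumption 1 holds, $r$ has degree $m$, and $s,t$ are given by (1). Let $\Pi_D$ be the space of polynomials in $\mathbf a$ of degree at most $D$, and put $a_0=1$.

**Lemma B.1.** $N(s)<k^s$.

*Proof.* Choose $x^*$ with $r(x^*,\cdot)\ne0$. Because $\Psi(\theta,\theta)=0$, each function $r(x^*,\theta)P(x|\theta)$ is a combination of the $k-1$ functions $P(x'|\theta)$, $x'\ne x^*$, with coefficients that are polynomials of degree at most $m$.

Let $|S|=s$. For generic loadings $\prod_{j\in S}r(x^*,\theta_j(\mathbf a))$ is a non-zero polynomial. Multiplication by it embeds $W_S$ in a space of dimension at most

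$$(k-1)^s\binom{ms+\ell}{\ell}\le(k-1)^s\big(e(m\tau+1)\big)^\ell,\qquad\tau=s/\ell.$$

With $y=2mk\ge4$ we have $m\tau+1\le\frac32y\ln y+\frac y2\le y^2$. Therefore

$$e(m\tau+1)<y^3\le e^{\tau/k}\le\Big(\frac k{k-1}\Big)^\tau,$$

and the dimension is less than $k^s$. ∎

**Lemma B.2.** *Let $|S|=s$. For generic loadings there are statistics $T_0,\dots,T_\ell$ on $S$ and a function $g\not\equiv0$ such that $\bar T_i(\mathbf a)=a_i\,g(\mathbf a)$ for $0\le i\le\ell$.*

*Proof.* Let $\mathcal O$ be the open set of loadings where $\dim L_S=N(s)$. On $\mathcal O$ the space of relations has constant dimension, which is positive by Lemma B.1. Each relation therefore extends locally to an analytic family $T(V,\mathbf b)$ of relations.

Differentiate $\langle T,\mathbf p_S(\mathbf aV+\mathbf b)\rangle=0$ in the loadings of a feature $j\in S$. With $g_j(\mathbf a)=\langle T,\partial_j\mathbf p_S(\mathbf aV+\mathbf b)\rangle$, this gives

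$$\Big\langle-\frac{\partial T}{\partial b_j},\mathbf p_S\Big\rangle=g_j(\mathbf a),\qquad\Big\langle-\frac{\partial T}{\partial V_{ij}},\mathbf p_S\Big\rangle=a_i\,g_j(\mathbf a).\tag{3}$$

It remains to find $T$ and $j$ with $g_j\not\equiv0$.

Let $L_S^+$ be the span of $L_S$ and all the vectors $\partial_j\mathbf p_S(\mathbf aV+\mathbf b)$. As in (2), its dimension is generically equal to its maximum $N^+$. If $N^+>N(s)$, then generically some relation is not orthogonal to $L_S^+$, and we are done.

Otherwise $L_S^+=L_S$ on $\mathcal O$. By (3), every derivative of a family of relations is again a relation, so the space of relations is locally constant. A fixed $T\ne0$ is then orthogonal to $\mathbf p_S(\mathbf b)$ for all $\mathbf b$ in an open set. This contradicts Assumption 1. ∎

Next we consider the real roots $z$ of $\Psi(z,\theta)=0$. Take the square-free part of $\Psi$ as a polynomial in $z$ over the field of quotients of analytic functions on $J$. Its discriminant is a non-zero element of that field. So, on each interval in the complement of a discrete set, the real roots of $\Psi$ are given by finitely many analytic functions with disjoint graphs.

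None of these functions is constant, since $\Psi(z,\cdot)\not\equiv0$. We remove their critical points as well. This leaves a countable closed set $\Delta\subset J$ and countably many root functions, each an analytic diffeomorphism from a component of $J\setminus\Delta$ onto an interval. We call them *branches*.

**Lemma B.3.** *The following holds for generic loadings. If a tuple of branches $H=(h_1,\dots,h_d)$, acting coordinatewise, maps a non-empty open piece of some plane into $E$, then every $h_j$ is affine.*

*Proof.* There are countably many tuples, so fix one with a non-affine component, say $h_1$. Put $\eta_j=h_j^{-1}$. Since $H$ is a diffeomorphism between boxes, the image of the piece is open in $E$. After a rational translation we may assume that it contains $\mathbf b$.

As $H^{-1}$ maps this image into an $\ell$-dimensional affine space, the functions

$$1,\ \eta_1(\theta_1(\mathbf a)),\ \dots,\ \eta_{\ell+1}(\theta_{\ell+1}(\mathbf a))$$

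are linearly dependent near $\mathbf a=0$. Their Taylor coefficients are analytic in $(V,\mathbf b)$ on the connected set where $\mathbf b$ lies in the image box of $H$. So it suffices to find one choice of loadings for which they are independent.

Take $\theta_j=a_{j-1}+b_j$ for $2\le j\le\ell+1$, and $\theta_1=va_1+b_1$ with $v\ne0$. A dependence would make $\eta_1(va_1+b_1)$ an affine function of $\eta_2(a_1+b_2)$, and hence

$$v\,\frac{\eta_1''(b_1)}{\eta_1'(b_1)}=\frac{\eta_2''(b_2)}{\eta_2'(b_2)}.$$

Choose $b_1$ with $\eta_1''(b_1)\ne0$, and then choose $v$ so that this fails. ∎

**Proposition B.4.** *Let $d\ge t$. For a generic plane $E$, every plane $E'$ with $L_A(E')=L_A(E)$ for all $|A|=t$ satisfies $H(E')=E$ for a tuple $H$ of symmetries.*

*Proof.* The two planes have the same relations on every set of at most $t$ features. Parametrize $E'$ affinely by $\boldsymbol\theta'(\mathbf a')$, and write $\tilde T(\mathbf a')$ for mean functions on $E'$.

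Choose disjoint groups $S_1,\dots,S_{m+1}$ of size $s$. Lemma B.2 gives statistics $T_i^\nu$ on $S_\nu$ with $\bar T_i^\nu=a_ig_\nu$. Put $\tilde g_\nu=\tilde T_0^\nu$. This is not identically zero, because $T_0^\nu$ is not a relation.

No coordinate $\theta_j'$ is constant. Otherwise feature $j$ alone would carry a non-zero relation on $E'$, while on a generic $E$ it carries none by Assumption 1. Hence there is an open ball $U$ of values of $\mathbf a'$ on which no $\tilde g_\nu$ vanishes and every $\theta_j'$ lies in $J\setminus\Delta$.

For $\mu\neq\nu$ the statistic $T_i^\nu T_0^\mu-T_0^\nu T_i^\mu$ is a relation on $2s\le t$ features. So $\phi_i=\tilde T_i^\nu/\tilde g_\nu$ does not depend on $\nu$. This defines a continuous map $\phi=(\phi_1,\dots,\phi_\ell):U\to\mathbb R^\ell$.

Fix a feature $j$, and relabel the groups so that $j$ lies in none of $S_1,\dots,S_m$. Write $w\in\Pi_m$ as a combination of products $a_{i_1}\cdots a_{i_m}$, with indices in $\{0,\dots,\ell\}$. Let $T[w]$ be the same combination of the statistics $T^1_{i_1}\cdots T^m_{i_m}$. Its mean functions on $E$ and on $E'$ are

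$$w(\mathbf a)\prod_{\nu\le m}g_\nu(\mathbf a)\qquad\text{and}\qquad w(\phi(\mathbf a'))\prod_{\nu\le m}\tilde g_\nu(\mathbf a').$$

Now consider the statistic

$$R=\sum_{x\in\mathcal X}\mathbf 1\{x_j=x\}\;T\big[r(x,\theta_j(\cdot))\big],$$

which involves $ms+1\le t$ features. On $E$ its mean is $\Psi(\theta_j,\theta_j)\prod g_\nu=0$. It is therefore a relation on $E'$ too, which gives

$$\Psi\big(\theta_j(\phi(\mathbf a')),\ \theta_j'(\mathbf a')\big)=0\qquad\text{on }U.$$

Since $U$ is connected, $\theta_j\circ\phi=h_j\circ\theta'_j$ for a single branch $h_j$.

Doing this for every $j$ gives $H(\boldsymbol\theta'(\mathbf a'))=\phi(\mathbf a')V+\mathbf b\in E$ on $U$. By Lemma B.3 each $h_j$ is affine, and by analyticity it is a symmetry. The invertible affine map $H$ takes an open piece of $E'$ into $E$, so $H(E')=E$. ∎

**Proof of Theorem 1(b).** For $|A|=t$, arrange $P=P_{V,\mathbf b,G}$ as a matrix $P^A$, with rows indexed by $\mathbf x_A$ and columns by the remaining features. If a plane $E'$ fits $P$, then the columns of $P^A$ lie in $L_A(E')$, whose dimension is at most $N(t)$. Suppose that

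$$\operatorname{rank}P^A=N(t)\qquad\text{for all }|A|=t.\tag{4}$$

Then $L_A(E')$ is the column space of $P^A$ for every fitting plane, including $E$. Proposition B.4 then gives the theorem.

To prove (4), choose a set $B$ of $t$ features disjoint from $A$. Summing out the other features cannot raise the rank, and it gives the matrix $\int\mathbf p_A\mathbf p_B^\top\,dG$. Its entries are analytic on the convex set of admissible loadings.

Give $A$ generic loadings and give $B$ a copy of them. The matrix is then the Gram matrix in $L^2(G)$ of a spanning set of $W_A$. Its rank is $N(t)$, because a non-zero analytic function cannot vanish on the support of $G$. So the rank is $N(t)$ for almost all admissible loadings. ∎

## C The Bernoulli case

### C.1 Links that are not rational

We prove Theorem 2(a) in two cases.

**Case 1: $F$ is rational on no subinterval.** A *configuration* in an open interval $J'\subset J$ consists of a non-degenerate compact interval $I$ and finitely many affine functions $\theta_j:I\to J'$. Call it *free* if the products $\prod_{j\in S}F(\theta_j(u))$, over all subsets $S$, are linearly independent on $I$. These products span the same space as the cell probabilities.

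We claim that some configuration with $d$ features is free. Suppose not. We show that if $F$ is $C^\rho$ on an open interval $J'$, with $\rho\ge0$, then it is $C^{\rho+1}$ on a subinterval.

Take a free configuration in $J'$ with the largest number of features, possibly zero, and let $y_1,\dots,y_M$ be its products. Fix $v\ne0$ and an open interval of values $\beta$ with $vI+\beta\subset J'$. By maximality, the $2M$ functions

$$y_i(u),\qquad y_i(u)F(vu+\beta)$$

are dependent for each such $\beta$. Choose $\beta_0$ at which their rank $R$ is largest, and points $u_1,\dots,u_R\in I$ at which their values have rank $R$.

For $\beta$ near $\beta_0$ the same $R\times R$ minor stays non-zero. A combination that vanishes at these points therefore vanishes on $I$. Cramer's rule gives a non-trivial identity

$$A_\beta(u)+B_\beta(u)F(vu+\beta)=0\qquad(u\in I).$$

Here $A_\beta$ and $B_\beta$ are combinations of the $y_i$ whose coefficients are fixed polynomials in $F(vu_1+\beta),\dots,F(vu_R+\beta)$. Independence of the $y_i$ implies $B_\beta\not\equiv0$.

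A monotone function is differentiable almost everywhere. So we can fix $\beta$ near $\beta_0$ at which all the coefficients are differentiable. On an open interval where $B_\beta\ne0$, differentiate

$$F(vu+\beta')=-A_{\beta'}(u)/B_{\beta'}(u)$$

in $\beta'$ at $\beta'=\beta$. This shows that $F'(vu+\beta)$ exists for every $u$ in that interval and is a $C^\rho$ function of $u$, as required.

Starting from $\rho=0$, we obtain an interval on which $F$ has $2^d$ continuous derivatives. Lemma A.2 then produces a free configuration with $d$ features. This contradiction proves the claim.

Use a free configuration for $\mathbf b$ and the first row of $V$, set the other rows to zero, and let $G$ be uniform on $I\times[0,1]^{\ell-1}$. Then $L^G$ is the whole space, and this persists on an open set of loadings. By Lemma A.1, at each full rank member of this set all nearby planes fit the data distribution, with regular priors.

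**Case 2: $F$ is rational on an open subinterval $J_0$, but not on $J$.** Then $F$ fails to be rational on some compact interval $J_1\subset J$. Let $G$ be uniform on the unit ball. Consider the non-empty open set of admissible loadings for which

- the first $d-1$ features map the ball into $J_0$, and their columns of $V$ have rank $\ell$;
- the image of the open ball under $\theta_d$ contains $J_1$.

Suppose $A+B\,F(\theta_d)=0$ on the ball, where $A$ and $B$ are mean functions of statistics on the first $d-1$ features. Both are rational on the ball. If $B\not\equiv0$ there, choose a chord along which $\theta_d$ covers $J_1$ and $B\not\equiv0$. Such a chord exists because the chords of the first kind sweep out a set with non-empty interior. Then $F$ agrees with a rational function at all but finitely many points of $J_1$, and so on all of $J_1$ by continuity. This is impossible, so $A=B=0$ on the ball.

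Thus $L^G$ is the tensor product of $\mathbb R^2$ with the corresponding space for the first $d-1$ features. It does not depend on the loadings of feature $d$. By Lemma A.1 these loadings can be moved slightly, with a new regular prior, without changing the data distribution. The plane does change, because its first $d-1$ coordinates determine $\mathbf a$. ∎

### C.2 Rational links

Let $F=f/q$ in lowest terms, with $q>0$ on $J$. Assumption 1 holds, $s=\ell\lceil6\ln(4m)\rceil$, and the hypothesis of Theorem 2(b) reads $d\ge30m\ell s$.

A product of function spaces will mean the span of the products of their elements. With $Q_S=\prod_{j\in S}q(\theta_j)$, put

$$U_S=Q_SW_S=\prod_{j\in S}\operatorname{span}\{f(\theta_j),q(\theta_j)\}\subset\Pi_{m|S|}.$$

The function $g$ in Lemma B.2 may change sign. To treat all priors at once we replace it by a square. Let $D=8m\ell$.

**Lemma C.1.** *Suppose any $\ell$ columns of $V$ are independent and $|S|\ge4\ell$. Then $\Pi_DU_S\supset\Pi_{D+\lceil m|S|/2\rceil}$.*

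*Proof.* Split $S$ into blocks $B$ of sizes $c$ with $4\ell\le c<8\ell$. We use two standard facts.

First, since $f$ and $q$ are coprime and one has degree $m$, the map $(\alpha,\beta)\mapsto\alpha f+\beta q$ is injective on pairs of univariate polynomials of degree less than $m$. By counting dimensions, its image consists of all polynomials of degree at most $2m-1$.

Second, $Y=\prod_{j\in B}\operatorname{span}\{1,\theta_j\}$ contains $\Pi_{c-\ell+1}$. Indeed, $Y$ is spanned by products of distinct linear forms $\theta_j-b_j$. A product of at most $c-\ell$ of them leaves at least $\ell$ unused forms, and these span all linear forms. Induction on the degree gives the inclusion.

For $D'\ge D$, assign degree $m-1$ from $\Pi_{D'}$ to each feature of $B$. The two facts give

$$\Pi_{D'}U_B\ \supset\ \Pi_{D'-(m-1)c}\,Y^{2m-1}\ \supset\ \Pi_{D'+mc-(2m-1)(\ell-1)}.$$

The gain in degree is at least $mc-2m\ell\ge mc/2$. Apply this to each block in turn. ∎

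**Lemma C.2.** *Let $|B|\ge3Ds+2t$. For generic loadings there is a polynomial $g\ne0$ with $g^2\,\Pi_{mt}\subset U_B$.*

*Proof.* Take $D$ disjoint groups $S_\nu\subset B$ of size $s$. After denominators are cleared, Lemma B.2 gives non-zero polynomials $g_\nu$ of degree at most $ms$ with $g_\nu\Pi_1\subset U_{S_\nu}$. Their product $g$ has degree at most $mDs$, and $g\Pi_D\subset U_{S_1\cup\dots\cup S_D}$.

At least $2Ds+2t$ features of $B$ remain. Lemma C.1 gives $U_B\supset g\,\Pi_{mDs+mt}\supset g^2\,\Pi_{mt}$. ∎

**Proof of Theorem 2(b).** Choose $E$ so that (2) holds with equality and the conclusions of Proposition B.4 and Lemma C.2 hold, for all relevant sets of features. These conditions are generic and do not involve the prior. Let $G$ be any regular prior on $E$.

Let $|A|=t$ and let $B$ be its complement. Since $3Ds+3t\le30m\ell s$, Lemma C.2 applies to $B$. If a statistic $T$ on $A$ is not a relation, then $\bar T=w/Q_A$ with $0\ne w\in\Pi_{mt}$. Choose $T^*$ on $B$ with mean function $g^2w/Q_B$. Then

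$$\mathbb E_P[TT^*]=\int\frac{g^2w^2}{Q_AQ_B}\,dG>0.$$

So the left kernel of $P^A$ is exactly $L_A^\perp$, and (4) holds. As before, any fitting plane $E'$ satisfies $H(E')=E$ for a tuple of symmetries.

A symmetry satisfies $F\circ h=F$ as rational functions. Since $F$ takes each value finitely often, $h$ has finite orbits. It is therefore the identity or a reflection about a point $z_0$, and $z_0\notin J$ because $F$ is strictly monotone on $J$. For a reflection, coprimality gives $f\circ h=\lambda f$ and $q\circ h=\lambda q$ for a constant $\lambda$. Evaluating at $z_0$ gives $\lambda=1$.

Parametrize $E'$ by $\boldsymbol\theta'(\mathbf a)=H^{-1}(\mathbf aV+\mathbf b)$. Then $f(\theta_j')=f(\theta_j)$ and $q(\theta_j')=q(\theta_j)$. So the mean of any statistic is the same rational function of $\mathbf a$ on both planes, and $Q_B>0$ on both domains.

Suppose some $h_j$ is a reflection, and take a statistic with mean function $g^2(\theta_j-z_0)/Q_B$. The factor $\theta_j-z_0$ has one strict sign where $\boldsymbol\theta\in J^d$, and the opposite sign where $\boldsymbol\theta'\in J^d$. Computed on $E$, the expectation of the statistic is non-zero and has the first sign. Computed on $E'$, it is zero or has the second sign. This contradiction shows that $H$ is the identity, so $E'=E$. ∎

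## D Properties of the ML estimate

Let $P_n$ be the empirical distribution.

**Proof of Theorem 3(a).** For generic loadings, $L$ is the whole space on a neighbourhood of $(V,\mathbf b)$. Shrink the neighbourhood so that Lemma A.1 applies and the support of $G$ is mapped into $K^d$. Almost surely $P_n\to P$. For large $n$, every plane in the neighbourhood therefore fits $P_n$ exactly, and no distribution has a larger likelihood than $P_n$. ∎

**Proof of Theorem 3(b).** In both settings Assumption 1 and (4) hold, and $E$ is the only plane that fits $P$.

*Consistency.* Let $\mathcal C_K$ be the set of pairs $(E',P')$ such that $P'$ is a mixture over $E'\cap K^d$. It is compact, since the planes meeting $K^d$ and the probability measures on $K^d$ form compact spaces. So an ML estimate $(\hat E,\hat P)$ exists. Moreover

$$\mathrm{KL}(P_n\|\hat P)\le\mathrm{KL}(P_n\|P)\to0,$$

so $\hat P\to P$ almost surely. By compactness and uniqueness, $P'\to P$ within $\mathcal C_K$ forces $E'\to E$. Hence $\hat E\to E$.

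*The spaces $L_A$ determine the plane to first order.* Let $\mathcal E$ be the open set of planes at which $L$ and all $L_A$ with $|A|=t$ have maximal dimension. The map $\Lambda(E')=(L_A(E'))_{|A|=t}$, with values in a product of Grassmannians, is analytic on $\mathcal E$.

It is an immersion at almost every plane. Otherwise, by analyticity, its differential would be nowhere injective on some component of $\mathcal E$. The constant rank theorem would then put every plane of an open set on an infinite fibre, contradicting Proposition B.4. We may thus assume that $E\in\mathcal E$ and that $\Lambda$ is an immersion at $E$.

*The model is locally parametric.* The set

$$\mathcal N=\Big\{(E',P'):E'\in\mathcal E,\ P'\in L(E'),\ \sum_{\mathbf x}P'(\mathbf x)=1\Big\}$$

is an analytic manifold of dimension $(\ell+1)(d-\ell)+N(d)-1$. By Lemma A.1 it coincides with $\mathcal C_K$ near $(E,P)$.

For each $A$, use (4) to choose $N(t)$ independent columns of $P^A$. At nearby points of $\mathcal N$, the same columns of $(P')^A$ span $L_A(E')$. So $\Lambda(E')$ is a smooth function of $P'$. A tangent vector to $\mathcal N$ at $(E,P)$ with zero $P'$ component is therefore annihilated by the differential of $\Lambda$, and its $E'$ component is zero as well. Hence $(E',P')\mapsto P'$ is an immersion at $(E,P)$.

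Near $P$, the whole semi-parametric model is thus a finite-dimensional multinomial family. Its cell probabilities are positive and analytic, the true parameter is interior, and the Fisher information is non-singular. In such a family a consistent ML estimate is asymptotically normal with the inverse information as covariance, and it is efficient. Twice the log likelihood ratio for fixing some of the coordinates is asymptotically $\chi^2$, with one degree of freedom for each [vdV98, Chapters 5, 8 and 16].

The ML estimate restricted to $E'=E$ is consistent by the argument above. Taking the $(\ell+1)(d-\ell)$ coordinates of the plane gives the stated conclusions. ∎

**Proof of Corollary 4.** Suppose $F$ is not rational. By Appendix C.1, any set of planes of full measure contains two planes that give the same data distribution under regular priors. In Case 2 this uses Fubini's theorem, applied to the loadings of the last feature. No estimator is consistent at both planes.

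Suppose $F$ is rational, and take $d$ as in Theorem 2(b). Exhaust $J$ by increasing compact intervals $K_i$. Find the least $i$ for which some $(E',P')\in\mathcal C_{K_i}$ has $\|P'-P_n\|\le n^{-1/4}$, and report such an $E'$. If there is no such $i$, report any plane.

Almost surely the true pair satisfies this inequality for all large $n$, so the chosen $i$ is eventually bounded. By compactness, every limit point of the reported planes fits $P$. At an identifiable plane the estimate therefore converges to $E$. ∎
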